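\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{fact}{Fact}
\newtheorem{definition}{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Nor}{\mathcal{N}}
\newcommand{\id}{\mathbf{I}}
\newcommand{\eps}{\epsilon}
\newcommand{\tO}{\widetilde{O}}
\newcommand{\KL}{d_{\mathrm{KL}}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\inprod}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\Cov}{Cov}

\title{Accelerating the Proximal Sampler by Batching\\ Restricted Gaussian Oracle Calls}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
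The proximal reduction of Lee, Shen, and Tian samples a $\mu$-strongly logconcave density on $\R^d$ to total variation distance $\eps$ using $O(N\log\frac{Nd}{\eps})$ calls to a restricted Gaussian oracle (RGO) of variance $\eta$, where $N=\frac1{\eta\mu}$. Each call waits for the previous one. We show that, with the same oracle and the same assumptions, this iteration count can be reduced polynomially.
\begin{itemize}
\item The same number of calls, up to a universal constant, can be arranged in $\tO(\sqrt N+(Nd)^{1/3})$ rounds. With $\tO(N+d\sqrt N)$ calls, $\tO(\sqrt N)$ rounds suffice. No smoothness, gradient access, or warm start is needed.
\item Every algorithm with a fixed budget needs $\Omega(N\log\frac d\eps)$ calls. Hence the number of calls admits no comparable improvement.
\item For composite densities $\exp(-f-g)$, where $f$ has condition number $\kappa$ and $g$ is convex with an RGO, we keep the best known query complexity $\tO(\kappa\sqrt d)$ and reduce the number of rounds from $\tO(\kappa\sqrt d)$ to $\tO(\sqrt\kappa\,d^{1/4}+\kappa^{1/3}\sqrt d)$. With more queries, $\tO(\sqrt\kappa\,d^{1/4})$ rounds suffice.
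\end{itemize}
Our algorithm is a proximal sampler with momentum. It preserves the target exactly, and its future oracle queries can be predicted.
\end{abstract}

\section{Introduction}

The proximal sampler of \cite{LST21} reduces sampling from $\pi\propto\exp(-V)$ to a sequence of subproblems, in each of which $V$ is regularized by a quadratic. It underlies many of the fastest high-accuracy samplers, and it applies to non-smooth $V$. If the quadratic has curvature $1/\eta$ and $V$ is $\mu$-strongly convex, the reduction takes about $N=\frac1{\eta\mu}$ iterations. This is also the rate of the proximal point method in optimization, where momentum improves it to $\sqrt N$.

We ask how much of that acceleration is available when the subproblem sampler is a black box. The difficulty is that a black box returns a fresh random point. Such a point amounts to a noisy gradient of a smoothing of $V$, so the appropriate analogy is with \emph{stochastic} optimization. There, momentum does not reduce the number of samples needed to average out the noise, but it does allow them to be drawn in a few large batches \cite{CSSS11,Lan12}. We prove a result of this kind for high-accuracy sampling.

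\subsection{Our results}

We use the oracle of \cite{LST21} without modification.

\begin{definition}[Restricted Gaussian oracle]
An $\eta$-RGO for a convex function $V$ takes a variance $\lambda\le\eta$ and a center $v\in\R^d$, and returns a fresh sample from the density proportional to $\exp(-V(x)-\frac1{2\lambda}\norm{x-v}^2)$. A \emph{round} is a set of calls whose inputs are all chosen before any of their answers is seen.
\end{definition}

\paragraph{Proximal reduction framework.} Theorem 1 of \cite{LST21} states that if $V$ is $\mu$-strongly convex with known minimizer and $\eta\le1/\mu$, then $O(N\log\frac{Nd}\eps)$ sequential calls give total variation distance $\eps$. Our main result strengthens it as follows.

\begin{theorem}\label{thm:main}
Let $\pi\propto\exp(-V)$ on $\R^d$, where $V$ is $\mu$-strongly convex with known minimizer $x^*$. Let $\eta\le\frac1\mu$, $N=\frac1{\eta\mu}$, and $\eps\in(0,\frac12]$. For every $B\ge N$, there is an algorithm which obtains $\eps$ total variation distance to $\pi$ using $O(B\log\frac{Bd}\eps)$ calls to an $\eta$-RGO for $V$, made in
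\[
O\left(\sqrt N\log^2\frac{Bd}\eps+\Big(\frac{N^2d}{B}\Big)^{1/3}\log^3\frac{Bd}\eps\right)
\]
rounds. Both bounds hold on every execution.
\end{theorem}

At $B=N$, the number of calls is that of \cite{LST21} and the number of rounds is $\tO(\sqrt N+(Nd)^{1/3})$.\footnote{The notation $\tO$ hides polylogarithmic factors in the problem parameters and $1/\eps$.} This is a polynomial saving as soon as $N$ is polynomially larger than $\sqrt d$. It is at most $\tO(N^{2/3})$ when $N\ge d$, as for the step size in Corollary 1 of \cite{LST21}, and it is $\tO(\sqrt N)$ when $N\ge d^2$. At $B=N+d\sqrt N$, we obtain $\tO(\sqrt N)$ rounds in every dimension.

\paragraph{Optimality of the number of calls.} Our second result explains why we measure rounds.

\begin{theorem}\label{thm:lower}
There are universal constants $c,C>0$ such that the following holds for $d\ge2$, $\eps\le\frac12$, $N=\frac1{\eta\mu}\ge C$, and $d/\eps\ge C$. Suppose an algorithm makes at most $Q$ calls to an $\eta$-RGO, and obtains $\eps$ total variation distance for every $\mu$-strongly convex $V$ minimized at $0$. Then $Q\ge cN\log\frac d\eps$.
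\end{theorem}

Thus Theorem~\ref{thm:main} with $B=N$ makes the optimal number of calls up to a constant whenever $N\le\mathrm{poly}(d/\eps)$, and up to a logarithm in general.

\paragraph{Composite densities.} Implementing the RGO for $f+g$ from an RGO for $g$ gives the following. A round may now contain queries to both oracles, and all queries are counted.

\begin{corollary}\label{cor:comp}
Let $\pi\propto\exp(-f-g)$, where $f$ is $L$-smooth and $\mu$-strongly convex, $\kappa=L/\mu$, and $g$ is convex. Assume access to the minimizer of $f+g$, a first-order oracle for $f$, and an RGO for $g$. Then $\eps$ total variation distance to $\pi$ can be obtained with either
\begin{enumerate}
\item $\tO(\kappa\sqrt d)$ queries in $\tO(\sqrt\kappa\,d^{1/4}+\kappa^{1/3}\sqrt d)$ rounds, or
\item $\tO(\kappa\sqrt d+\sqrt\kappa\,d^{5/4})$ queries in $\tO(\sqrt\kappa\,d^{1/4})$ rounds.
\end{enumerate}
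\end{corollary}

\begin{table}[ht]
\centering
\begin{tabular}{|l|l|c|c|}
\hline
Setting & Method & Queries & Rounds\\\hline
$\eta$-RGO for $V$ & \cite{LST21,CCSW22} & $N$ & $N$\\
 & Theorem~\ref{thm:main} & $N$ & $\sqrt N+(Nd)^{1/3}$\\
 & Theorem~\ref{thm:main} & $N+d\sqrt N$ & $\sqrt N$\\\hline
Composite & \cite{LST21} & $\kappa d$ & $\kappa d$\\
 & \cite{LC26} & $\kappa\sqrt d$ & $\kappa\sqrt d$\\
 & Corollary~\ref{cor:comp} & $\kappa\sqrt d$ & $\sqrt\kappa\,d^{1/4}+\kappa^{1/3}\sqrt d$\\
 & Corollary~\ref{cor:comp} & $\kappa\sqrt d+\sqrt\kappa\,d^{5/4}$ & $\sqrt\kappa\,d^{1/4}$\\\hline
\end{tabular}
\caption{High-accuracy sampling without a warm start. Polylogarithmic factors are omitted.}
\end{table}

These results have three limitations. At $B=N$, Theorem~\ref{thm:main} gives no saving when $N\le\sqrt d$. We do not prove that our round bounds are optimal. Finally, rounds measure adaptivity of oracle access only: the arithmetic between rounds takes polynomial time but is partly sequential.

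\subsection{Previous work}

\paragraph{Proximal samplers.} The analysis of \cite{LST21} was sharpened and extended to isoperimetric assumptions in \cite{CCSW22}. Faster implementations of the RGO for smooth potentials were given in \cite{FYC23,AC24}, and subpolynomial dimension dependence is now known in that setting \cite{Ope26,GYH26}. For composite densities with arbitrary convex $g$, the best total query bound we know is the $\tO(\kappa\sqrt d)$ of \cite{LC26}. To our knowledge, no earlier high-accuracy algorithm which accesses $V$ only through an $\eta$-RGO uses $\tO(N)$ calls and polynomially fewer than $N$ rounds.

\paragraph{Acceleration.} The closest algorithms to ours are the proximal bouncy particle sampler \cite{CCLZ26} and reflected proximal dynamics \cite{YGC26}. Both add momentum to the joint density of \cite{LST21}, and use $\tO(\sqrt\kappa\,d^{1/4})$ queries from a warm start. Without a warm start, \cite{CCRZ26} obtain $\tO(\kappa^{2/3}d^{1/3})$ queries by simulating underdamped Langevin dynamics. These methods require gradients of a smooth potential, and we claim no improvement over them when $g=0$. The recent work \cite{NN26} uses a conditional sample as a stochastic gradient in a discretization of kinetic Langevin dynamics. Our process has a similar shape, but has no discretization bias.

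Our convergence proof rests on Lu's Wasserstein second-variation argument for underdamped Langevin dynamics \cite{Lu26}; see also \cite{LL26}. Related results for randomized Hamiltonian Monte Carlo and piecewise deterministic samplers, by Mitra et al.\ and by Monmarch\'e and Wang, are discussed in \cite[Section 1.3]{CCRZ26}. We adapt Lu's argument to a force supplied by oracle samples.

\paragraph{Parallel algorithms.} Picard iteration is a standard way to parallelize Langevin dynamics given accurate gradients \cite{SL19,ACV24,ZS24}, and \cite{Dog26} studies lower bounds in that model. Emulating such gradients by averaging RGO answers would cost a factor polynomial in $d/\eps$. Drawing samples at a guessed input and correcting them later by rejection is the idea of speculative sampling \cite{LKM23}. Reweighting queries made at a nearby center also drives the parallel stochastic optimization method of \cite{CJJ23}, whose depth has the same cube-root form as ours.

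\subsection{Technical overview}

\paragraph{Momentum without bias.} Take $\eta=1$. The proximal sampler keeps a point $x$ and a center $y$. We give $y$ a momentum, attach it to $x$ by a spring, and redraw $x$ from the RGO at the rings of a Poisson clock of rate $\omega$. Both motions preserve the joint density exactly. We show that if $\omega\gtrsim\sqrt N$, the KL divergence falls by a constant factor in time $O(\sqrt N)$. This takes $O(N)$ calls when $\omega\asymp\sqrt N$, so momentum costs nothing in oracle complexity.

\paragraph{Predictable centers.} In the original chain, one answer moves the next center by a random vector of length about $\sqrt d$. In ours, answers reach the center through two time integrals. All the answers in a window of length $\tau\le1$ together perturb it by only about $\sqrt{\tau^3d/\omega}$. If this is below $1$, a noisy Picard iteration locates every center of the window in advance. We then query all the predicted centers in one round. The distribution at a true center is a small linear tilt of the one we sampled, so rejection sampling repairs the difference with no further calls. Taking $\tau\approx\min(1,(\omega/d)^{1/3})$ gives Theorem~\ref{thm:main}.

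\paragraph{Lower bound.} We perturb a Gaussian potential by $\theta$ times a bump. The output law of an algorithm making $Q$ calls is holomorphic in $\theta$ on a large disc, and has size $e^{O(Q/N)}$ there. The target has a pole in that disc, where its normalizing constant vanishes. Comparing Chebyshev coefficients gives the bound. A similar link between fast simulation and analyticity appears for Bernoulli factories in \cite{NP05}.

\subsection{Roadmap}

Section~\ref{sec:prelim} fixes notation. Section~\ref{sec:kinetic} analyzes the process with momentum, and Section~\ref{sec:batch} simulates it in few rounds to prove Theorem~\ref{thm:main}. Sections~\ref{sec:comp} and~\ref{sec:lower} prove Corollary~\ref{cor:comp} and Theorem~\ref{thm:lower}.

\section{Preliminaries}\label{sec:prelim}

\subsection{Notation}

We write $\norm\cdot$ for the Euclidean norm and $W_2$ for the 2-Wasserstein distance. Convex potentials may take the value $+\infty$; they are lower semicontinuous and have full-dimensional domain. A first-order oracle returns $(f(x),\nabla f(x))$. A random vector $\zeta$ is \emph{$v$-subgaussian} if $\E e^{\inprod\theta\zeta}\le e^{v\norm\theta^2/2}$ for all $\theta$.

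In Sections~\ref{sec:kinetic}--\ref{sec:comp} we translate and rescale so that $x^*=0$, $\eta=1$, and $\mu=1/N$. Let $\nu_y\propto\exp(-V(x)-\frac12\norm{x-y}^2)$ be the law of an oracle answer, and let $\bar x(y)$ be its mean. Write $\pi_1=\pi*\Nor(0,\id)=e^{-U}$. Differentiation gives $\nabla U(y)=y-\bar x(y)$ and $\nabla\bar x(y)=\Cov(\nu_y)$. By Fact~\ref{fact:slc} below, $\bar x$ is $1$-Lipschitz and
\begin{equation}\label{eq:U}
m\id\preceq\nabla^2U\preceq\id,\qquad m:=\frac1{N+1}.
\end{equation}

\subsection{Technical facts}

\begin{fact}[\cite{BGL14}; Proposition 1 of \cite{DM19}]\label{fact:slc}
Let $\nu$ be $\alpha$-strongly logconcave with mode $x_\nu$.
\begin{enumerate}
\item $\Cov(\nu)\preceq\alpha^{-1}\id$ and $\E_\nu\norm{x-x_\nu}^2\le d/\alpha$.
\item If $F$ is $1$-Lipschitz, then $F-\E_\nu F$ is $\alpha^{-1}$-subgaussian.
\item For every $\rho$, $W_2^2(\rho,\nu)\le\frac2\alpha\KL(\rho\|\nu)\le\frac1{\alpha^2}\E_\rho\norm{\nabla\log\frac{d\rho}{d\nu}}^2$.
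\end{enumerate}
\end{fact}

\begin{fact}\label{fact:norm}
If $\zeta\in\R^d$ is $v$-subgaussian, then $\E e^{\norm\zeta^2/(4v)}\le2^{d/2}$. Hence $\norm\zeta\le2\sqrt{v(d+\ell)}$ with probability at least $1-e^{-\ell}$.
\end{fact}

This follows by averaging the definition over $\theta\sim\Nor(0,\frac1{2v}\id)$ and applying Markov's inequality.

\begin{fact}[Brenier's theorem; \cite{McC97}]\label{fact:brenier}
Let $q,q'$ be positive densities on $\R^d$ with finite second moments. The $W_2$-optimal map $T$ from $q$ to $q'$ is the gradient of a convex function. Its distributional derivative is a positive semidefinite matrix-valued measure, whose absolutely continuous part $\nabla T$ satisfies $q=q'(T)\det\nabla T$ almost everywhere.
\end{fact}

\begin{fact}[\cite{AGS08}, Proposition 8.1.8]\label{fact:flow}
Let $(q_t)_{t\in[0,S]}$ be weakly continuous probability densities solving $\partial_tq+\dv(qu)=0$, where $u$ is $C^1$ and $\int_0^S\E_{q_t}\norm{u_t}dt<\infty$. If $Y_0\sim q_0$, then almost surely $\dot Y_t=u_t(Y_t)$ has a solution on $[0,S]$, and $Y_t\sim q_t$.
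\end{fact}

\section{Kinetic proximal framework}\label{sec:kinetic}

We work with the distribution
\[
\Pi(x,y,p)\propto\exp\Big(-V(x)-\tfrac12\norm{x-y}^2-\tfrac12\norm p^2\Big),
\]
under which $y\sim\pi_1$, $x\mid y\sim\nu_y$, and $p$ is an independent standard Gaussian. Let
\[
S:=\frac6{\sqrt m},\qquad \phi(t):=\frac{30\,t^2(S-t)^2}{S^5}\quad\text{for }t\in[0,S],
\]
so that $\phi$ is a probability density. Algorithm~\ref{alg:kinetic} is the sequential process which we later simulate.

\begin{algorithm}[ht]
\caption{$\texttt{KineticSample}(\omega,K)$}\label{alg:kinetic}
\begin{algorithmic}[1]
\State Draw $y\sim\Nor(0,\frac12\id)$.
\For{each of $K$ epochs}
\State Draw $x\sim\nu_y$, $p\sim\Nor(0,\id)$, and a duration with density $\phi$.
\State For that duration follow $\dot y=p$, $\dot p=x-y$. At each ring of a rate-$\omega$ Poisson clock, redraw $x\sim\nu_y$ at the current $y$.
\EndFor
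\State \Return a fresh sample from $\nu_y$.
\end{algorithmic}
\end{algorithm}

\begin{proposition}\label{prop:mix}
Let $\omega\ge4\sqrt N$ and $\beta:=2(2N)^{d/2}e^{2d}$. The output of Algorithm~\ref{alg:kinetic} has KL divergence at most $(\frac34)^K\log\beta$ from $\pi$.
\end{proposition}

We first check stationarity and bound the initial density.

\begin{lemma}\label{lem:warm}
The flow between rings and the redrawing of $x$ each preserve $\Pi$. Conditionally on all durations and ring times, the law of $(x,y,p)$ is at most $\beta\Pi$ at every time.
\end{lemma}
\begin{proof}
The flow fixes $x$ and rotates $(y-x,p)$, which under $\Pi$ is a standard Gaussian independent of $x$. Redrawing $x$ or $p$ is a Gibbs step. It remains to show $\Nor(0,\frac12\id)\le\beta\pi_1$.

By Fact~\ref{fact:slc} and Markov's inequality, $\pi(\norm x^2\le2Nd)\ge\frac12$. Since $V(x/\sqrt N)\le V(x)$, a change of variables gives $\pi(\norm x^2\le2d)\ge\frac12N^{-d/2}$. Also, $\frac12\norm{y-x}^2\le\norm y^2+\norm x^2$ implies $\Nor(x,\id)\ge2^{-d/2}e^{-\norm x^2}\Nor(0,\frac12\id)$ as measures. Integrate this against $\pi$ over $\norm x^2\le2d$.
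\end{proof}

Now fix an epoch, and let $\rho_t$ be the law of $(x_t,y_t,p_t)$ at time $t$ after its start, averaged over the clock. By the chain rule, $H(t):=\KL(\rho_t\|\Pi)$ is the sum of
\begin{gather*}
H_y(t):=\KL(\mathrm{law}(y_t)\|\pi_1),\qquad
H_p(t):=\E\,\KL(\mathrm{law}(p_t\mid y_t)\|\Nor(0,\id)),\\
H_x(t):=\E\,\KL(\mathrm{law}(x_t\mid y_t,p_t)\|\nu_{y_t}).
\end{gather*}
Line 3 ensures $H(0)=H_y(0)$. The next lemma shows that a fast clock keeps $H_x$ small.

\begin{lemma}\label{lem:diss}
$H$ is nonincreasing, and $\omega\int_0^SH_x(t)\,dt\le H(0)$.
\end{lemma}
\begin{proof}
Monotonicity is the data processing inequality. Let $\Phi_s$ be the flow for time $s$, and let $J$ be the kernel which redraws $x$. The chain rule gives $\KL(\rho J\|\Pi)=\KL(\rho\|\Pi)-\KL(\rho\|\rho J)$ and $H_x(t)=\KL(\rho_t\|\rho_tJ)$. Decompose $\rho_{t+\delta}$ according to the first ring after time $t$. By convexity and data processing,
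\[
H(t+\delta)\le H(t)-\int_0^\delta\omega e^{-\omega s}\,\KL(\rho_t\Phi_s\|\rho_t\Phi_sJ)\,ds.
\]
As $s\to0$, the two arguments converge weakly to $\rho_t$ and $\rho_tJ$, because $y\mapsto\nu_y$ is weakly continuous. Joint lower semicontinuity of $\KL$ gives $H'(t)\le-\omega H_x(t)$ wherever $H$ is differentiable. Since $H$ is nonincreasing and nonnegative, $\int_0^S-H'(t)\,dt\le H(0)$.
\end{proof}

The following lemma adapts the argument of \cite{Lu26}. The term $H_x$ accounts for the difference between the spring force and $-\nabla U$.

\begin{lemma}\label{lem:second}
$\int_0^S\phi H_y\,dt\le\int_0^S\phi\,(2H_p+\frac2mH_x)\,dt$.
\end{lemma}
\begin{proof}
\emph{Smoothing.} By Lemma~\ref{lem:warm}, all moments of $\rho_t$ are bounded uniformly in $t$. Fix $\sigma>0$ and an independent $Z\sim\Nor(0,\id)$, and let $q_t$ be the density of $\tilde y_t=y_t+\sigma Z$. Define
\[
u_t(z)=\E[p_t\mid\tilde y_t=z],\quad \Theta_t(z)=\Cov(p_t\mid\tilde y_t=z),\quad a_t(z)=\E[x_t-y_t\mid\tilde y_t=z].
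\]
These functions are smooth in $z$ and continuous in $t$, and $q,u$ are $C^1$ in $(t,z)$. Differentiating the Gaussian kernel under the expectation gives
\[
\partial_tq+\dv(qu)=0,\qquad \partial_t(qu)+\dv\big(q(uu^\top+\Theta)\big)=qa.
\]
Let $Y_t\sim q_t$ be the flow of Fact~\ref{fact:flow}. The two equations imply $\ddot Y_t=A_t(Y_t)$, where
\[
A_t=a_t-\frac{\dv(q_t\Theta_t)}{q_t}
=a_t+\frac1\sigma\E\big[(p_t-u_t)\inprod{p_t-u_t}{Z}\,\big|\,\tilde y_t=z\big].
\]
In particular, all moments of $Y_t,\dot Y_t,\ddot Y_t$ are bounded uniformly in $t$.

\emph{Second variation.} Let $w(t)=\frac12W_2^2(q_t,\pi_1)$, a continuous function, and let $T_t$ be the optimal map from $q_t$ to $\pi_1$. Then $w(s)\le G_t(s):=\frac12\E\norm{Y_s-T_t(Y_t)}^2$, with equality at $s=t$. The functions $G_t$ are $C^2$ with uniformly bounded second derivatives. Applying the reverse Fatou lemma to second differences of $w$ shows $w''(t)\le G_t''(t)$ in the sense of distributions. Dropping the subscript $t$,
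\begin{equation}\label{eq:wpp}
w''\le\E_q\norm u^2-\int\inprod{z-T}{\dv(q\Theta)}\,dz+\E_q\inprod{z-T}{a}.
\end{equation}

We integrate the middle term by parts against a cutoff. The cutoff error vanishes in the limit because $\E_q[\norm{z-T}\tr\Theta]<\infty$. The singular part of the derivative of $T$ is positive semidefinite, so this term is at most $\E_q[\tr\Theta-\tr(\Theta\nabla T)]$. Next, $\lambda\ge1+\log\lambda$ applied to the eigenvalues of $\Theta^{1/2}\nabla T\,\Theta^{1/2}$ gives
\[
\tr(\Theta\nabla T)\ge d+\log\det\Theta+\log\det\nabla T.
\]
Gaussians maximize entropy for a given covariance, so
\[
\E_q\big[\norm u^2+\tr\Theta-d-\log\det\Theta\big]\le2\,\E\,\KL(\mathrm{law}(p\mid\tilde y)\|\Nor(0,\id))\le2H_p,
\]
where the last step is convexity. By Fact~\ref{fact:brenier}, $\E_q\log\det\nabla T=\KL(q\|\pi_1)+\E_q[U(T)-U(z)]$. Hence the first two terms of \eqref{eq:wpp} sum to at most
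\begin{equation}\label{eq:firsttwo}
2H_p-\KL(q\|\pi_1)-\E_q[U(T)-U(z)].
\end{equation}

For the last term, put $r=(\E_q\norm{a+\nabla U}^2)^{1/2}$. Strong convexity \eqref{eq:U} and Cauchy--Schwarz give
\begin{equation}\label{eq:third}
\E_q\inprod{z-T}a\le\E_q[U(T)-U(z)]-mw+r\sqrt{2w}\le\E_q[U(T)-U(z)]-\frac m2w+\frac{r^2}m.
\end{equation}
We have $(a+\nabla U)(\tilde y)=\E[x-\bar x(y)+\nabla U(\tilde y)-\nabla U(y)\mid\tilde y]$. Part 3 of Fact~\ref{fact:slc} gives $\E\norm{\E[x\mid y,p]-\bar x(y)}^2\le2H_x$. By Jensen's inequality and \eqref{eq:U}, $r\le\sqrt{2H_x}+\sigma\sqrt d$. Adding \eqref{eq:firsttwo} and \eqref{eq:third},
\[
w''+\frac m2w\le-\KL(q_t\|\pi_1)+2H_p+\frac1m\big(\sqrt{2H_x}+\sigma\sqrt d\big)^2.
\]

\emph{Averaging in time.} Both $\phi$ and $\phi'$ vanish at $0$ and $S$. With $s=t(S-t)/S^2$, the identity $mS^2=36$ gives $\phi''+\frac m2\phi=\frac{60}{S^3}(1-3s)^2\ge0$. So the left side above integrates against $\phi$ to $\int(\phi''+\frac m2\phi)w\ge0$. Let $\sigma\to0$, using lower semicontinuity of $\KL$ and Fatou's lemma.
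\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:mix}]
We have $H_p(t)\le H(0)-H_y(t)$ and $\max\phi=\frac{5\sqrt m}{16}$. Lemmas~\ref{lem:diss} and~\ref{lem:second} therefore give
\[
3\int_0^S\phi H_y\,dt\le\Big(2+\frac5{8\sqrt m\,\omega}\Big)H(0)\le\frac94H_y(0).
\]
By convexity, each epoch multiplies the KL divergence of $y$ from $\pi_1$ by at most $\frac34$. This divergence starts below $\log\beta$. The final oracle call maps $\pi_1$ to $\pi$, and data processing concludes the proof.
\end{proof}

\section{Batching the oracle calls}\label{sec:batch}

We now simulate Algorithm~\ref{alg:kinetic} in few rounds. For a large universal constant $C$, set
\[
\ell=\Big\lceil C\log\frac{Bd}\eps\Big\rceil,\quad K=\ell,\quad\omega=\frac{4B}{\sqrt N},\quad h=\frac\ell\omega,\quad P=2\sqrt{d+\ell+\log\beta},
\]
and $\tau=\min\{1,(48^2P^2\ell h)^{-1/3}\}$. Note that $P^2=O(d\ell)$.

\subsection{Sampling before the target is known}

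Algorithm~\ref{alg:retarget} draws from $\hat\nu$ in one round. Later, once a function $\psi$ is revealed, it produces a sample from approximately $\nu\propto e^{-\psi}\hat\nu$. We write $\mathrm{clip}$ for projection onto $[-1,1]$.

\begin{algorithm}[ht]
\caption{$\texttt{Retarget}(\hat\nu,\psi)$}\label{alg:retarget}
\begin{algorithmic}[1]
\State Draw uniform $u_1,u_2,\ldots\in[0,1]$, stopping at the first $n$ with $u_n\le e^{-2}$.
\State Draw the \emph{pool} $x_0,\ldots,x_n\sim\hat\nu$ independently. \Comment{Lines 1--2 do not use $\psi$}
\State \Return the first $x_i$, $i\ge1$, with $u_i\le\exp(\mathrm{clip}(\psi(x_0)-\psi(x_i))-1)$.
\end{algorithmic}
\end{algorithm}

Index $n$ always passes the test, and $n$ is geometric with mean $e^2$.

\begin{lemma}\label{lem:retarget}
Let $\hat\nu$ and $\nu\propto e^{-\psi}\hat\nu$ be $1$-strongly logconcave with $W_2(\hat\nu,\nu)\le1$. Suppose $\psi$ is $\frac1{4\sqrt\ell}$-Lipschitz on a set of mass at least $1-e^{-\ell}$ under both. Then the output of Algorithm~\ref{alg:retarget} is within total variation $30e^{-\ell}$ of $\nu$. In particular, this holds for $\hat\nu=\nu_{\hat y}$, $\nu=\nu_y$, and $\psi(x)=\inprod{\hat y-y}x$, whenever $\norm{y-\hat y}\le\frac1{4\sqrt\ell}$.
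\end{lemma}
\begin{proof}
Extend $\psi$ from the given set to a function $\bar\psi$ on $\R^d$ with the same Lipschitz constant. The means of $\bar\psi$ under $\nu$ and $\hat\nu$ differ by at most $\frac14$. Under each measure, $\bar\psi$ is within $\frac{\sqrt2}4$ of its mean except with probability $2e^{-\ell}$. So there is a set $G$ on which $\psi$ varies by at most $1$, and whose complement has mass at most $\delta=3e^{-\ell}$ under both measures.

Condition on $x_0\in G$. The output is that of ordinary rejection sampling, with acceptance probabilities in $[e^{-2},1]$ which on $G$ are proportional to $e^{-\psi}$. It falls outside $G$ with probability at most $e^2\delta$, and otherwise has law $\nu(\cdot\mid G)$. The total error is at most $(2+e^2)\delta\le30e^{-\ell}$. For the last claim, part 3 of Fact~\ref{fact:slc} gives $W_2(\nu_{\hat y},\nu_y)\le\norm{y-\hat y}$.
\end{proof}

\subsection{Predicting the centers}

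Draw all durations and ring times in advance, and cut each epoch into at most $\lceil S/\tau\rceil$ \emph{windows} of length at most $\tau$. Consider a window with initial state $(x_0,y_0,p_0)$, and measure time from its start. Solving the spring equation gives
\[
y_t=y_0\cos t+p_0\sin t+\int_0^t\sin(t-s)\,x_s\,ds.
\]
Let $t_1<\dots<t_k$ be the rings in the window. Write $y^{(j)}=y_{t_j}$, and let $x^{(j)}$ be the point drawn at time $t_j$. Then
\begin{equation}\label{eq:centers}
y^{(j)}=c_j+\sum_{i<j}R_{ji}\,x^{(i)},\qquad R_{ji}:=\int_{t_i}^{t_{i+1}}\sin(t_j-s)\,ds,
\end{equation}
where $c_j$ is known at the start of the window. The weights satisfy
\begin{equation}\label{eq:weights}
0\le R_{ji}\le\tau(t_{i+1}-t_i),\qquad\sum_{i<j}R_{ji}\le\frac{\tau^2}2.
\end{equation}
To keep prediction cheap, we further cut the window into \emph{cells} of length $h$, the last possibly shorter. Let $b(i)$ be the first ring in the cell containing ring $i$, and call such rings \emph{leaders}.

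\begin{algorithm}[ht]
\caption{$\texttt{Window}(x_0,y_0,p_0,t_1,\ldots,t_k)$}\label{alg:window}
\begin{algorithmic}[1]
\State Set $\hat y^0_j=y_0$ for all $j$.
\For{$n=0,\ldots,\ell-1$}
\State In one round, draw $\hat x^n_i\sim\nu_{\hat y^n_i}$ for every leader $i$.
\State Set $\hat y^{n+1}_j=c_j+\sum_{i<j}R_{ji}\,\hat x^n_{b(i)}$ for all $j$.
\EndFor
\State In one round, draw a separate \texttt{Retarget} pool from $\nu_{\hat y^\ell_j}$ for every $j$.
\For{$j=1,\ldots,k$} \Comment{no oracle calls}
\State Compute $y^{(j)}$ by \eqref{eq:centers}. Select $x^{(j)}$ from pool $j$ using $\psi(x)=\inprod{\hat y^\ell_j-y^{(j)}}x$.
\EndFor
\State \Return the state at the end of the window.
\end{algorithmic}
\end{algorithm}

The \emph{ideal run} is the variant in which Line 8 instead draws a fresh $x^{(j)}\sim\nu_{y^{(j)}}$. Its trajectory is exactly that of Algorithm~\ref{alg:kinetic}, with the predictions computed on the side.

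\begin{lemma}\label{lem:predict}
Fix durations and ring times with $M$ rings in total, such that consecutive rings within an epoch are at most $h$ apart. In the ideal run, except with probability $O((M+K)\ell e^{-\ell})$, every ring satisfies $\norm{\hat y^\ell_j-y^{(j)}}\le\frac1{4\sqrt\ell}$ and every queried center has norm $O(PKS)$.
\end{lemma}
\begin{proof}
By Lemma~\ref{lem:warm} and Fact~\ref{fact:norm} in dimension $2d$, at any fixed time
\[
\Pr\big[\norm p^2+\norm{y-x}^2>P^2\big]\le\beta\,2^de^{-P^2/4}\le e^{-\ell}.
\]
The flow conserves $\norm p^2+\norm{y-x}^2$. After a union bound over rings and epoch starts, we may therefore assume $\norm{p_t}\le P$ at all times.

Fix a window, put $v=\tau^3h$, and define
\[
\zeta_j=\sum_{i<j}R_{ji}\big(x^{(i)}-\bar x(y^{(i)})\big),\qquad
\hat\zeta^n_j=\sum_{i<j}R_{ji}\big(\hat x^n_{b(i)}-\bar x(\hat y^n_{b(i)})\big).
\]
Each centered answer is $1$-subgaussian given the past, by Fact~\ref{fact:slc}. By \eqref{eq:weights} and the bound on gaps, each distinct answer has a deterministic weight of at most $2\tau h$ in either sum. The weights add up to at most $\tau^2/2$, so their squares add up to at most $v$. Hence $\zeta_j$ and $\hat\zeta^n_j$ are $v$-subgaussian. By Fact~\ref{fact:norm} and a union bound, we may assume they all have norm at most $P\sqrt v$.

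Let $E_n=\max_j\norm{\hat y^n_j-y^{(j)}}$. Subtracting \eqref{eq:centers} from Line 4,
\[
\hat y^{n+1}_j-y^{(j)}=\hat\zeta^n_j-\zeta_j+\sum_{i<j}R_{ji}\big(\bar x(\hat y^n_{b(i)})-\bar x(y^{(i)})\big).
\]
The map $\bar x$ is $1$-Lipschitz, and $\norm{y^{(b(i))}-y^{(i)}}\le P\min(h,\tau)\le P\sqrt{h\tau}$. Therefore
\[
E_{n+1}\le2P\sqrt v+\frac{\tau^2}2\big(E_n+P\sqrt{h\tau}\big)\le\frac12E_n+3P\sqrt v.
\]
Since $E_0\le P$, we get $E_n\le2^{-n}P+6P\sqrt v$. At $n=\ell$, each term is at most $\frac1{8\sqrt\ell}$ by our choice of $\ell$ and $\tau$. Finally, the initial $y$ has norm at most $P$ except with probability $e^{-\ell}$. So true centers have norm at most $P(1+KS)$, and predicted ones are within $P+1$ of them.
\end{proof}

\subsection{Putting it all together: proof of Theorem~\ref{thm:main}}

We run Algorithm~\ref{alg:kinetic}, implementing each window by Algorithm~\ref{alg:window}.

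\emph{Correctness.} The expected number of rings is at most $\omega KS=O(B\ell)$. Each ring is followed by a gap longer than $h$ with probability $e^{-\ell}$. So the hypothesis of Lemma~\ref{lem:predict} fails with probability $O(B\ell e^{-\ell})$.

Couple the actual and ideal runs one draw at a time, until they first differ. Pool $j$ is used for nothing before step $j$ of Line 8. Conditionally on the predictions and on $x^{(1)},\ldots,x^{(j-1)}$, which determine $y^{(j)}$, it is therefore still a fresh pool from $\nu_{\hat y^\ell_j}$. If $\norm{\hat y^\ell_j-y^{(j)}}\le\frac1{4\sqrt\ell}$, Lemma~\ref{lem:retarget} lets the two values of $x^{(j)}$ agree except with probability $30e^{-\ell}$. Together with Lemma~\ref{lem:predict}, the runs differ with probability $O(B\ell^2e^{-\ell})\le\eps/4$. By Proposition~\ref{prop:mix} and Pinsker's inequality, the ideal output is within $\eps/4$ of $\pi$.

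\emph{Rounds.} There are at most $K\lceil S/\tau\rceil$ windows, with $\ell+1$ rounds each, and $K+1$ further single calls. Since $P^2\ell h=O(d\ell^3\sqrt N/B)$, the number of rounds is $O(D)$, where
\[
D:=\ell^2\sqrt N+\ell^3(N^2d/B)^{1/3}.
\]
If $D>B\ell$, Theorem 1 of \cite{LST21} already meets both claimed bounds. So assume $D\le B\ell$.

\emph{Calls.} A window of length $\tau'$ has at most $1+\tau'/h$ leaders. Prediction thus uses $O(D+\ell KS/h)=O(B\ell)$ calls in total. The total pool size is dominated by a compound Poisson variable with intensity $\omega KS=O(B\ell)$ and summands with geometric tails. By a Chernoff bound it is $O(B\ell)$ except with probability $e^{-\ell}$. In that exceptional event we stop and return $x^*$. This adds at most $\eps/4$ to the error, and makes both bounds hold on every execution. \qed

\section{Composite logconcave sampling: proof of Corollary~\ref{cor:comp}}\label{sec:comp}

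We apply Theorem~\ref{thm:main} to $V=f+g$. As in \cite{LC26}, we implement the RGO for $V$ by linearizing $f$. The following version works at all polynomially bounded centers, including predicted ones. Recall that we rescale to $\eta=1$, so the smoothness constant below is $\eta L$ in the original units.

\begin{lemma}\label{lem:rgo}
Let $\ell\ge1$, and suppose $f$ is $L'$-smooth with $L'\le(44\sqrt{\ell(d+\ell)})^{-1}$. For any $\norm y\le e^\ell$, we can sample $\nu_y$ to total variation $O(\ell e^{-\ell})$ with $O(\ell)$ queries to $f$ and to the RGO for $g$.
\end{lemma}
\begin{proof}
Let $\hat\nu^z$ be the law of the RGO for $g$ at center $y-\nabla f(z)$, and let $F(z)$ be its mean. Then $F$ is $L'$-Lipschitz with $L'\le\frac12$, so it has a fixed point $z^\circ$. Since $0$ minimizes $f+g$, the proximal map of $g$ sends $-\nabla f(0)$ to $0$. This map is nonexpansive, so the mode of $\hat\nu^0$ has norm at most $\norm y$. Fact~\ref{fact:slc} then gives $\norm{z^\circ}\le2\norm{F(0)}\le2(\norm y+\sqrt d)$.

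Set $z_0=0$ and draw $z_{n+1}\sim\hat\nu^{z_n}$. Put $r=\sqrt{d+\ell}$. By Fact~\ref{fact:norm}, each step satisfies $\norm{z_{n+1}-z^\circ}\le\frac12\norm{z_n-z^\circ}+2r$ except with probability $e^{-\ell}$. After $O(\ell)$ steps we have a point $z$ with $\norm{z-z^\circ}\le5r$, and hence $\norm{F(z)-z}\le8r$.

Now $\nu_y\propto e^{-\psi}\hat\nu^z$ for $\psi(x)=f(x)-\inprod{\nabla f(z)}x$, and $\norm{\nabla\psi(x)}\le L'\norm{x-z}$. Fact~\ref{fact:slc} gives $W_2(\hat\nu^z,\nu_y)\le9L'r\le1$. By Fact~\ref{fact:norm}, the ball of radius $11r$ about $z$ has mass at least $1-e^{-\ell}$ under both measures. On this ball, $\psi$ has Lipschitz constant $11L'r\le\frac1{4\sqrt\ell}$. Apply Lemma~\ref{lem:retarget}. Capping the pool at size $O(\ell)$ adds error $e^{-\ell}$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:comp}]
Use Lemma~\ref{lem:rgo} with parameter $\ell'=C'\log\frac{2\kappa d}\eps$ for a large constant $C'$, and take $\eta=(44L\sqrt{\ell'(d+\ell')})^{-1}$. Then $N=\tO(\kappa\sqrt d)$. Run Theorem~\ref{thm:main} with accuracy $\eps/2$, and with $B=N$ or $B=N+d\sqrt N$.

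With an exact RGO for $V$, Lemma~\ref{lem:predict} and the coupling in the proof of Theorem~\ref{thm:main} show that all rescaled centers have norm at most $e^{\ell'}$, except with probability $\eps/4$. Replacing each call by Lemma~\ref{lem:rgo} adds total error at most $\eps/4$ on that event. The calls of one round are implemented independently and simultaneously. So queries and rounds each grow by a factor $O(\ell')$, and substituting $N$ gives the two claims.
\end{proof}

\section{Lower bound: proof of Theorem~\ref{thm:lower}}\label{sec:lower}

Rescale so that $\mu=\frac12$ and $\eta=2/N$. Group the coordinates into $n=\lfloor d/2\rfloor$ blocks $x_i\in\R^2$, with one coordinate left over if $d$ is odd. Let $\chi(z)=e^{-\norm z^2/2}$ on $\R^2$. For $\theta\in[-1,1]^n$, define
\[
V_\theta(x)=\frac12\norm x^2+\frac12\sum_{i=1}^n\theta_i\chi(x_i),\qquad\pi_\theta\propto e^{-V_\theta}.
\]
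Since $\norm{\nabla^2\chi}_{\mathrm{op}}\le1$ and $\nabla\chi(0)=0$, each $V_\theta$ is $\frac12$-strongly convex and minimized at $0$. We draw $\theta_i=\cos\alpha_i$ for independent uniform angles $\alpha_i$. For an odd integer $k$, consider the statistics
\[
X_i=\cos(k\alpha_i)\,s(x_i),\qquad s(z):=\mathrm{sign}\big(\tfrac12-\chi(z)\big).
\]
We first compute their behavior under the target, and then under any algorithm.

\begin{lemma}\label{lem:target}
If $x\sim\pi_\theta$, then the $X_i$ are i.i.d., and their mean $c_k$ satisfies $|c_k|\ge26^{-k}$.
\end{lemma}
\begin{proof}
Independence holds because $\pi_\theta$ is a product over blocks. Under the standard Gaussian on $\R^2$, $\chi$ is uniform on $[0,1]$. Hence
\[
\E_{\pi_\theta}s(x_i)=\frac{1-e^{-\theta_i/4}}{1+e^{-\theta_i/4}}=\tanh\frac{\theta_i}8=\sum_{j\ge0}\frac{16\,\theta_i}{\theta_i^2+b_j^2},\qquad b_j=4(2j+1)\pi,
\]
by the partial fraction expansion of $\tanh$. For odd $k$ and $b>0$, a residue computation gives
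\[
\E\,\frac{\cos(k\alpha)\cos\alpha}{\cos^2\alpha+b^2}=(-1)^{(k-1)/2}\,\frac{(\sqrt{b^2+1}-b)^k}{\sqrt{b^2+1}}.
\]
All terms of the series therefore contribute to $c_k$ with the same sign. The term $j=0$ suffices, since $\sqrt{b_0^2+1}<13$ and $\sqrt{b_0^2+1}-b_0>\frac1{26}$.
\end{proof}

\begin{lemma}\label{lem:holo}
There is a universal constant $C_0$ such that the following holds for all sufficiently small $\eta$. Let $x$ be the output of an algorithm making at most $Q$ calls, and put $\varrho=e^{C_0\eta Q}52^{-k}$. Then $|\E X_i|\le\varrho$, and $|\E X_iX_j|\le\varrho^2$ for $i\ne j$.
\end{lemma}
\begin{proof}
When $\theta=0$, the answer to any call is an isotropic Gaussian with variance at most $\eta$ per coordinate. Write $\E_0$ for its expectation, and let $\xi_i=\frac12(\chi(x_i)-\E_0\chi(x_i))$. The answer under $V_\theta$ has relative density
\begin{equation}\label{eq:lr}
\prod_{i=1}^n\frac{e^{-\theta_i\xi_i}}{\E_0e^{-\theta_i\xi_i}},
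\end{equation}
and the factors are independent under $\E_0$. We have $\E_0\xi_i=0$ and $|\xi_i|\le\frac12$. Since $\chi$ is $1$-Lipschitz, $\E_0\xi_i^2\le\eta/4$. Taylor's theorem then shows that for complex $|\theta_i|\le27$, both $\E_0e^{-\theta_i\xi_i}$ and $\E_0|e^{-\theta_i\xi_i}|$ are $1+O(\eta)$, uniformly over calls. So for small $\eta$, factor $i$ of \eqref{eq:lr} is bounded and holomorphic on this disc, with expected modulus at most $e^{C_0\eta}$. For real $\theta_i$ its expected modulus is $1$.

The likelihood ratio of a whole execution is the product of \eqref{eq:lr} over its calls. Fix all parameters but $\theta_i$ at real values, and condition successively on the calls. This shows that $A(\theta_i):=\E[s(x_i)\mid\theta]$ extends holomorphically to the disc, with $|A|\le e^{C_0\eta Q}$. By evenness, $\E[\cos(k\alpha)A(\cos\alpha)]=\E[e^{\mathrm ik\alpha}A(\cos\alpha)]$. Shift the contour to $\mathrm{Im}\,\alpha=\log52$, where $|\cos\alpha|\le\cosh(\log52)<27$. This gives $|\E X_i|\le\varrho$.

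Likewise, $\E[s(x_i)s(x_j)\mid\theta]$ is holomorphic in $(\theta_i,\theta_j)$ on the product of two discs, and bounded by $e^{2C_0\eta Q}$. Shifting both contours gives the second claim.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Let $k$ be the largest odd integer such that $\eps<26^{-k}/4$ or $n\ge64\cdot26^{2k}$. If $d/\eps$ is large enough, then $k\ge7$ and $k=\Theta(\log\frac d\eps)$. Suppose that $C_0\eta Q\le(k-3)\log2$, so that $\varrho\le|c_k|/8$. Let $\bar X=\frac1n\sum_iX_i\in[-1,1]$. The laws of $\bar X$ under the algorithm and under the target are within total variation $\eps$.

If $\eps<26^{-k}/4$, the two means of $\bar X$ differ by less than $|c_k|/2$. This contradicts Lemmas~\ref{lem:target} and~\ref{lem:holo}.

If $n\ge64\cdot26^{2k}$, the algorithm has $\E\bar X^2\le\frac1n+\varrho^2\le c_k^2/32$. It therefore gives the event $|\bar X|\ge|c_k|/2$ probability at most $\frac18$. By Chebyshev's inequality, the target gives this event probability at least $\frac{15}{16}$. This contradicts $\eps\le\frac12$.

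Hence $Q>(k-3)\log2/(C_0\eta)=\Omega(N\log\frac d\eps)$.
\end{proof}

\begin{thebibliography}{CCSW22}
\small
\bibitem[AC24]{AC24} J.~Altschuler and S.~Chewi. Faster high-accuracy log-concave sampling via algorithmic warm starts. \emph{J. ACM}, 2024.
\bibitem[ACV24]{ACV24} N.~Anari, S.~Chewi, and T.-D.~Vuong. Fast parallel sampling under isoperimetry. arXiv:2401.09016, 2024.
\bibitem[AGS08]{AGS08} L.~Ambrosio, N.~Gigli, and G.~Savar\'e. \emph{Gradient Flows in Metric Spaces and in the Space of Probability Measures}. Birkh\"auser, 2nd edition, 2008.
\bibitem[BGL14]{BGL14} D.~Bakry, I.~Gentil, and M.~Ledoux. \emph{Analysis and Geometry of Markov Diffusion Operators}. Springer, 2014.
\bibitem[CCLZ26]{CCLZ26} F.~Chen, S.~Chewi, J.~Lu, and M.~S.~Zhang. Accelerated high-accuracy sampling from a warm start via the proximal bouncy particle sampler. arXiv:2609.06905, 2026.
\bibitem[CCRZ26]{CCRZ26} F.~Chen, S.~Chewi, A.~Rakhlin, and M.~S.~Zhang. Exact simulation of diffusions and improved algorithms for log-concave sampling. arXiv:2608.05022, 2026.
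\bibitem[CCSW22]{CCSW22} Y.~Chen, S.~Chewi, A.~Salim, and A.~Wibisono. Improved analysis for a proximal algorithm for sampling. \emph{COLT}, 2022.
\bibitem[CJJ+23]{CJJ23} Y.~Carmon, A.~Jambulapati, Y.~Jin, Y.~T.~Lee, D.~Liu, A.~Sidford, and K.~Tian. ReSQueing parallel and private stochastic convex optimization. \emph{FOCS}, 2023.
\bibitem[CSSS11]{CSSS11} A.~Cotter, O.~Shamir, N.~Srebro, and K.~Sridharan. Better mini-batch algorithms via accelerated gradient methods. \emph{NeurIPS}, 2011.
\bibitem[DM19]{DM19} A.~Durmus and \'E.~Moulines. High-dimensional Bayesian inference via the unadjusted Langevin algorithm. \emph{Bernoulli}, 2019.
\bibitem[Dog26]{Dog26} E.~Dogariu. Sharp lower bounds for parallel log-concave sampling. arXiv:2611.15849, 2026.
\bibitem[FYC23]{FYC23} J.~Fan, B.~Yuan, and Y.~Chen. Improved dimension dependence of a proximal algorithm for sampling. \emph{COLT}, 2023.
\bibitem[GYH+26]{GYH26} W.~Guo, B.~Yuan, Y.~He, J.~Liang, M.~Tao, and Y.~Chen. Subpolynomial-query proximal sampling beyond log-concavity. arXiv:2611.03442, 2026.
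\bibitem[Lan12]{Lan12} G.~Lan. An optimal method for stochastic composite optimization. \emph{Math. Program.}, 2012.
\bibitem[LC26]{LC26} L.~Liu and S.~Chewi. A proximal gradient algorithm for composite log-concave sampling. arXiv:2605.12461, 2026.
\bibitem[LKM23]{LKM23} Y.~Leviathan, M.~Kalman, and Y.~Matias. Fast inference from transformers via speculative decoding. \emph{ICML}, 2023.
\bibitem[LL26]{LL26} B.~Li and J.~Lu. Space-time log-Sobolev inequality and hypocoercive hypercontractivity for underdamped Langevin dynamics. arXiv:2605.25083, 2026.
\bibitem[LST21]{LST21} Y.~T.~Lee, R.~Shen, and K.~Tian. Structured logconcave sampling with a restricted Gaussian oracle. \emph{COLT}, 2021. Corrected version, arXiv:2010.03106.
\bibitem[Lu26]{Lu26} J.~Lu. A sharp hypocoercive entropy decay estimate for underdamped Langevin dynamics. arXiv:2605.01933, 2026.
\bibitem[McC97]{McC97} R.~J.~McCann. A convexity principle for interacting gases. \emph{Adv. Math.}, 1997.
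\bibitem[NN26]{NN26} D.~H.~Nguyen and D.~D.~Nguyen. Kinetic Langevin meets split Gibbs: accelerated posterior sampling for imaging inverse problems with diffusion priors. arXiv:2610.10187, 2026.
\bibitem[NP05]{NP05} \c{S}.~Nacu and Y.~Peres. Fast simulation of new coins from old. \emph{Ann. Appl. Probab.}, 2005.
\bibitem[Ope26]{Ope26} OpenAI. Subpolynomial query complexity for well-conditioned log-concave sampling. Preprint, github.com/openai/math, 2026.
\bibitem[SL19]{SL19} R.~Shen and Y.~T.~Lee. The randomized midpoint method for log-concave sampling. \emph{NeurIPS}, 2019.
\bibitem[YGC26]{YGC26} B.~Yuan, W.~Guo, and Y.~Chen. Reflected proximal dynamics for accelerated high-accuracy log-concave sampling and beyond. arXiv:2610.16248, 2026.
\bibitem[ZS24]{ZS24} H.~Zhou and M.~Sugiyama. Parallel simulation for log-concave sampling and score-based diffusion models. arXiv:2412.07435, 2024.
\end{thebibliography}

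\end{document}
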